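# Feedback and Leakage: Linear RNN Scaling Laws for Every Initialization Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a spectrally heavy initial state help a linear RNN learn a stationary prediction task? Chen et al. (2026) study this question in a Gaussian-sketched teacher–student model. They assume that the initialization tail is only moderately heavier than the innovation tail, that training stops before the width is exhausted, and that the sample size grows polynomially with the width. We prove matching upper and lower bounds on the risk of full-batch gradient descent for every initialization exponent and every training horizon. Our sample condition has no logarithmic factor and involves the width only through the number of learned directions. Beyond the earlier range, the law acquires two new terms. A feedback term, caused by noise reentering later inputs, can dominate the variance and change the optimal token exponent. A leakage term, caused by the sketch, can dominate the approximation error and make short trajectories polynomially suboptimal in compute.

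## 1 Introduction

Restarting a trajectory excites directions that the stationary process rarely visits. Does stronger excitation keep helping, and what eventually limits it?

Scaling laws relate prediction error to model size, data and compute (Kaplan et al., 2020; Hoffmann et al., 2022). Sketched linear regression is a setting in which such laws can be proved (Lin et al., 2024; 2025). Chen et al. (2026) extend this approach to a linear recurrent teacher whose transition, innovation and initialization spectra decay with exponents $r$, $\alpha$ and $\theta$. Their theorem requires $\theta\ge\alpha-2r$, an unsaturated horizon, and a width-dependent sample size. We keep their model, algorithm and risk, and make three contributions.

1. **A matching law for all tails and horizons.** We determine the total risk up to constants for every $\theta>1$, with or without saturation. If $k$ directions are learned from $N$ trajectories of length $P$, we need only $NP\gtrsim k\min\{P,k^{(\alpha-\theta)_+}\}$. For the bias rate, this condition is necessary when $\theta\ge\alpha$ and when initialization dominates.
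2. **Two sharp thresholds.** The variance contains an additional term $k^{2-2r}/(NP)^2$, which can dominate exactly when $\theta<\alpha-2r$. The shift between the training and evaluation optima can exceed the order of the approximation error exactly when $2\theta\le\alpha+2r-1$. We determine this shift from both sides for every $\theta<\alpha$; only an upper bound was known.
3. **Resource allocation.** Feedback changes the optimal token exponent on an open set of parameters. On another open set, leakage makes long trajectories polynomially cheaper than trajectories of bounded length.

The proof writes gradient descent as a mixture of complex ridge estimators. We expand each estimator directly in the evaluation norm, bounding its fluctuation by the Poincaré inequality and computing its mean by Gaussian integration by parts.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha,\theta,r,\rho$ and the constants in the power laws. Between symmetric matrices they refer to the Loewner order. We write $c$ and $\bar c$ for small and large constants of this kind, which may change from line to line. The operator norm is $\|X\|$, and $\|X\|_T=\|XT^{1/2}\|_F$. Eigenvalues $\mu_j(\cdot)$ and singular values $\mathrm{sv}_j(\cdot)$ are listed in nonincreasing order. We abbreviate $G+\tau I$ to $G+\tau$.

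## 2 Preliminary

### 2.1 Problem Setup

The setting is that of Chen et al. (2026).

**Teacher and sketch.** For $i\le N$ and $0\le p<P$, with $P\ge2$, the latent states in $\mathbb R^d$ obey
$$x_{i,p+1}=A_*x_{i,p}+\xi_{i,p+1},\qquad x_{i,0}\sim\mathcal N(0,\Sigma_0),\qquad \xi_{i,p+1}\sim\mathcal N(0,\Sigma_\xi).$$
All initial states and innovations are independent. The student sees $u_{i,p}=Sx_{i,p}$, where $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries and $d\ge\bar cM$. Expectations are over the trajectories, conditionally on $S$.

**Training and evaluation.** Let $\Sigma_p$ be the covariance of $x_{i,p}$, let $H=P^{-1}\sum_{p<P}\Sigma_p$, and let $\Sigma_\infty$ be the stationary covariance. Put
$$G=SHS^\top,\quad C=SA_*HS^\top,\quad B^*=CG^{-1},\quad G_\infty=S\Sigma_\infty S^\top,\quad B^*_\infty=SA_*\Sigma_\infty S^\top G_\infty^{-1}.$$
The matrices $B^*$ and $B_\infty^*$ minimize the one-step squared loss under the training and stationary distributions, respectively. The empirical moments are
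$$\widehat G=\frac1{NP}\sum_{i,p}u_{i,p}u_{i,p}^\top,\qquad \widehat C=\frac1{NP}\sum_{i,p}u_{i,p+1}u_{i,p}^\top .$$

**Safeguarded gradient descent.** Given steps $\eta_1,\dots,\eta_L>0$ with maximum $\eta_{\max}$, start from $B_0=0$ and iterate
$$B_t=B_{t-1}-\bar\eta_t(B_{t-1}\widehat G-\widehat C),\qquad \bar\eta_t=\eta_t\min\{1,(2\eta_{\max}\|\widehat G\|)^{-1}\}.$$
The horizon is $R=\sum_t\eta_t$.

### 2.2 Standing assumptions

**Assumption 1 (Teacher).** In an orthonormal basis $(e_j)$, $A_*e_j=a_je_j$, where $0<a_j\le\rho<1$, $a_j\asymp j^{-r}$ and $0<2r<1$.

**Assumption 2 (Covariances).** The matrices $\Sigma_\xi$ and $\Sigma_0$ are diagonal in this basis, with entries $\sigma_{\xi,j}\asymp j^{-\alpha}$ and $\sigma_{0,j}\asymp j^{-\theta}$. The exponents $\alpha,\theta>1$ are arbitrary.

**Assumption 3 (Learning rates).** The steps are deterministic, $R\ge1$, and $\eta_{\max}\le\eta_0$ for a sufficiently small constant $\eta_0$.

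## 3 Main result

Define
$$\widehat\psi=\prod_t(I-\bar\eta_t\widehat G),\qquad \widehat g=\sum_t\bar\eta_t\prod_{s>t}(I-\bar\eta_s\widehat G),\qquad \widehat E=\widehat C-B^*\widehat G.$$
Then $B_L=\widehat C\widehat g=B^*-B^*\widehat\psi+\widehat E\widehat g$. The stationary risk above the innovation floor is
$$\mathcal E=\tfrac12\mathbb E\|(B_LS-SA_*)\Sigma_\infty^{1/2}\|_F^2 .$$
Chen et al. (2026) split it into two cross terms and the four components
$$\mathrm{Approx}=\tfrac12\|(B_\infty^*S-SA_*)\Sigma_\infty^{1/2}\|_F^2,\qquad \mathrm{Shift}=\tfrac12\|B^*-B_\infty^*\|_{G_\infty}^2,$$
$$\mathrm{Bias}=\tfrac12\mathbb E\|B^*\widehat\psi\|_{G_\infty}^2,\qquad \mathrm{Var}=\tfrac12\mathbb E\|\widehat E\widehat g\|_{G_\infty}^2 .$$

Our rates use the exponents, training spectrum and cutoff
$$b=\alpha+2r-1,\qquad \zeta=\min\{\alpha,\theta\},\qquad \delta=\alpha-\zeta,$$
$$h(j)=j^{-\alpha}+P^{-1}j^{-\theta},\qquad k=\min\{M,\ R^{1/\alpha}+(R/P)^{1/\theta}\},$$
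together with three explicit sums:
$$V=\sum_{j\le k}\frac{j^{-\alpha}}{h(j)},\qquad \mathsf U(x)=\sum_{j\le x}j^{-\alpha-2r}\frac{h(x)^2}{h(j)^2},$$
$$\mathrm{Leak}=\frac kM\sum_{j\le k}j^{-\alpha}\frac{h(k)^2}{h(j)^2}\Big(k^{-2r}+\frac kM\,j^{-2r}\Big).$$
If $k^\delta\le P$, then $V\asymp k$. Otherwise $V$ has order $Pk^{1-\delta}$, $P\log(ek/P)$ or $P^{1/\delta}$, according as $\delta<1$, $\delta=1$ or $\delta>1$. If $b<2\theta$, then $\mathsf U(x)\asymp x^{-b}$. Note that $\delta<1$ implies $b<2\theta$.

**Theorem 3.1 (Stationary scaling law for all tails and horizons).** Suppose Assumptions 1–3 hold and
$$NP\ge\bar c\,k\min\{P,k^\delta\}.\tag{1}$$
The following statements hold with probability at least $1-\bar ce^{-cM}$ over the sketch.

**(i) Approximation and shift.** We have $\mathrm{Approx}\asymp M^{-b}$. If $\theta\ge\alpha$, then $\mathrm{Shift}\lesssim P^{-2}M^{-b}$. If $\theta<\alpha$, then
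$$\boxed{\mathrm{Shift}\asymp\min\{1,M^\delta/P\}^2\,\mathsf U(M).}$$

**(ii) Bias.** We have $\mathrm{Bias}\lesssim\mathsf U(k)+k^{1-\zeta-2r}V/(NP)$. If $\delta<1$, this bound has order $k^{-b}$, and $\mathrm{Bias}\asymp k^{-b}$ whenever $k\le cM$.

**(iii) Variance.**
$$\boxed{\mathrm{Var}\asymp\frac V{NP}+\frac{k^{2-2r}}{(NP)^2}.}$$

**(iv) Total risk.**
$$\boxed{\mathcal E\asymp k^{-b}+\mathrm{Leak}+\frac V{NP}+\frac{k^{2-2r}}{(NP)^2}.}$$
If $b<2\theta$, then $\mathrm{Leak}\lesssim k^{-b}$ and that term can be omitted. If $b\ge2\theta$, part (iv) excludes a further set of sketches of probability at most $\bar c\exp(-ck^{1-2r})$.

The next result needs no sample condition.

**Proposition 3.2 (Necessary sample size).** Suppose Assumptions 1–3 hold, $\delta<1$ and $k\le cM$. With probability at least $1-\bar ce^{-cM}$, for every $N\ge1$,
$$\mathrm{Bias}\gtrsim\min\{k,\ NP,\ N+R^{1/\alpha}\}^{-b}.$$

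Thus $\mathrm{Bias}\lesssim k^{-b}$ forces $NP\gtrsim k$, which is (1) for $\theta\ge\alpha$. If $k^\delta/P\to\infty$, then $R^{1/\alpha}/k\to0$. The same rate then forces $N\gtrsim k$, which is again (1).

**Proof sketch.** We prove the expansion
$$B_L=B^{\rm pop}+Q^\xi g(G)-\mathcal F+\text{a smaller remainder}.$$
Here $B^{\rm pop}$ is the population iterate, $Q^\xi$ is the innovation score, and $g$ is the population response filter. The middle term has risk of order $V/(NP)$. The deterministic matrix $\mathcal F$ arises because the noise in one label is part of the next input. It is visible in a bounded number of leading directions, where the population error is too small to cancel it. Removing one sketch column at a time gives the risk $k^{-b}+\mathrm{Leak}$ of $B^{\rm pop}$. Appendix A assembles these steps.

### 3.1 Interpretations

**Regimes I and II: $\theta\ge\alpha-2r$.** Here (1) makes the second variance term at most a constant times the first. We recover every rate in the main theorem of Chen et al. (2026). That theorem assumes $k\le cM$ and
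$$NP\gtrsim\big(k+\log(M+R+2)\big)\Big(\frac Mk\Big)^{1-2r}\Big(1+\frac{k^\delta}P\Big)\big(1+\min\{P,M^\delta\}\big)\log^2(e+R).$$
For $P=2$, this asks for at least $k^{1+\delta}(M/k)^{1-2r}\log^2k$ trajectories, whereas (1) asks for order $k$. In particular, the law now holds at arbitrarily large width for a fixed sample and horizon.

**Regime III: feedback, for $b/2<\theta<\alpha-2r$.** Take $P=2$ and $2r<\delta<1$. Then
$$\mathrm{Var}\asymp\frac{k^{1-\delta}}N+\frac{k^{2-2r}}{N^2}.$$
Heavier initialization reduces the first term and leaves the second unchanged. The second dominates throughout $k\lesssim N\ll k^{1+\delta-2r}$. Hence $\theta=\alpha-2r$ is the exact point beyond which the earlier variance formula fails under (1). For $\delta>1$, the first term becomes the parametric rate $1/N$.

**Regime IV: leakage, for $\theta\le b/2$.** The sketch mixes weak coordinates with leading ones, so fitting the former perturbs the latter. Stationary evaluation now weights the leading coordinates heavily enough to detect this. For $P=2$, Shift has order $M^{-b}\log M$ at $b=2\theta$ and order $M^{-2\theta}$ for $b>2\theta$. Both exceed Approx. The term Leak gives the corresponding cost at every horizon, and it decreases with additional width.

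### 3.2 Compute-optimal allocation

**Corollary 3.3.** Impose $NP\le\mathcal T$ and $\eta_0NPM^2L\le\mathcal K$, with large budgets and sufficiently large $d$. Optimize over allocations satisfying (1), on the events of Theorem 3.1.

**(i)** If $b<2\theta$ and $\delta\ne1$, put $\gamma=\max\{\zeta+2r,\ b,\ (\alpha+1)/2\}$. Then
$$\boxed{\mathcal E_{\rm opt}\asymp k_{\rm opt}^{-b},\qquad k_{\rm opt}=\min\{\mathcal T^{1/\gamma},\ \mathcal K^{1/(\gamma+\zeta+2)}\}.}$$
This order is attained by $P=2$, $M\asymp k_{\rm opt}$, $R\asymp M^\zeta$ and $NP\asymp M^\gamma$.

**(ii)** Suppose $\theta<2$ and $b>(4-2r)(2\theta+4r)/(2-\theta)$, and drop the token cap. With $P$ bounded by a constant, reaching risk $\varepsilon$ requires
$$\mathcal K\gtrsim\varepsilon^{-2-(2-\theta)/(2\theta+4r)}.$$
With growing $P$, the polynomially smaller budget $\mathcal K\asymp\varepsilon^{-2-(4-2r)/b}$ suffices.

For $\theta\ge\alpha-2r$ we have $\gamma=\zeta+2r$, as in Chen et al. (2026). The branch $(\alpha+1)/2$ comes from feedback. For example, $(\alpha,\theta,r)=(2,1.1,0.05)$ gives token-limited risk $\mathcal T^{-11/15}$. Extrapolating the earlier formula would give $\mathcal T^{-11/12}$.

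## 4 Related work

**Solvable scaling-law models.** Chen et al. (2026) is the closest work. The model, the risk components and the approximation rate are theirs, as is the Shift upper bound for $\theta\ge\alpha-2r$. We also adapt their oracle-difference identity, low-rank lower-bound argument, covariance concentration argument and use of a population surrogate. The head–tail treatment of the sketch comes from Lin et al. (2024). For independent samples with equal training and test distributions, Lin et al. (2025) treat saturated horizons, and Wu et al. (2025) give general risk bounds for gradient descent. Paquette et al. (2024) find a related finite-width term for SGD without distribution shift.

**Feedback bias.** The bias of autoregressive least squares is classical (Hurwicz, 1950; Nickell, 1981; Nicholls and Pope, 1988). Mikusheva and Sølvsten (2023) show that, with many regressors, it is governed by off-diagonal entries of the hat matrix and can exceed the standard deviation. Our feedback term has the same mechanism. We determine its order for early-stopped gradient descent with a sketch and nonstationary trajectories.

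**Learning from dependent data.** Tu et al. (2024) analyze least squares from many trajectories. Atanasov et al. (2024) study ridge regression with correlated samples and noise independent of the design, so feedback is absent there.

**Resolvent methods.** Li et al. (2024) use contour integrals to analyze spectral algorithms, and our contour is a variant of theirs. Combining the Poincaré inequality with integration by parts is standard in random matrix theory (Pastur and Shcherbina, 2011).

## 5 Conclusion

Two effects limit the benefit of transient excitation: feedback through the recurrence and leakage through the sketch. Including them gives a matching risk law for every initialization tail and horizon under (1). We retain aligned Gaussian spectra and $2r<1$, and we report no experiments. The separate Bias component is matched only for $\delta<1$ before saturation. We have not shown that (1) is necessary when $\theta<\alpha$ and $P\gtrsim k^\delta$.

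---

# Supplementary Material

After the conventions in A.1, the logical order is E, B, C.1–C.2, D, C.3, A.2, A.3.

## A Preliminaries and proofs of the main statements

### A.1 Conventions

By rotation invariance of $S$, take $(e_j)$ to be the standard basis. Write
$$A=A_*,\quad s_j=Se_j,\quad D=G_\infty,\quad n=NP,\quad \lambda=1/R,\quad G_\lambda=G+\lambda,$$
$$\omega=\min\{P,k^\delta\},\qquad \epsilon=\frac{\omega k}n,\qquad \Upsilon=\frac Vn+\frac{k^{2-2r}}{n^2}.$$
Condition (1) says that $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. Note that $\epsilon\ge1/n$ and $1\lesssim V\le k$. We work on the sketch event $\mathcal G$ of Lemma E.1. We may assume that $M$ exceeds a large constant, since the probability bound is vacuous otherwise.

Let $m=\lfloor M/2\rfloor$. Subscripts $\le$ and $>$ restrict latent coordinates to $j\le m$ and $j>m$. For example, $G_>=S_>H_>S_>^\top$; the matrices $C_>$ and $D_>$ are defined likewise. Put $F=S_\le(S_\le^\top S_\le)^{-1}$ and $f_j=Fe_j$.

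The entries of $\Sigma_\infty$ satisfy $\sigma_{\infty,j}\asymp j^{-\alpha}$. Averaging $\Sigma_p=A^{2p}\Sigma_0+(I-A^{2p})\Sigma_\infty$ gives the first relation below. The others follow from the definitions:
$$H_{jj}\asymp h(j),\qquad h(k)\asymp\lambda+h(M),\qquad \omega h(k)\asymp k^{-\zeta},\qquad \frac{h(x)}{h(j)}\le\Big(\frac jx\Big)^\zeta\quad(j\le x).\tag{2}$$
If $k<M$, then $h(k)\asymp\lambda$. It follows from (2) that $D\lesssim G$ and $j^{-\zeta}\lesssim\omega h(j\wedge k)$. Also $\mathrm{Leak}\le2\mathsf U(k)$ and $\mathsf U(x)\gtrsim x^{-b}$. By (2), the last inequality can be reversed when $b<2\theta$.

The population filters, iterate and risk are
$$\psi(x)=\prod_t(1-\eta_tx),\qquad g(x)=\frac{1-\psi(x)}x,\qquad B^{\rm pop}=Cg(G),$$
$$E^{\rm pop}=SA-B^{\rm pop}S,\qquad \mathcal E^{\rm pop}=\tfrac12\|E^{\rm pop}\Sigma_\infty^{1/2}\|_F^2.$$
Lemma E.2 supplies a constant $\Lambda$, a contour $\Gamma$ and a complex measure $\nu$ with $g(x)=\int(x+\tau)^{-1}\nu(d\tau)$. For $\tau\in\Gamma\cup\{0\}$, set
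$$K=(G+\tau)^{-1},\qquad \widehat K=(\widehat G+\tau)^{-1},\qquad B^\tau=CK,\qquad E^\tau=SA-B^\tau S.$$
Then $B^0=B^*$ and $E^{\rm pop}=\int E^\tau d\nu$.

For random $X$ and deterministic $a$, we write $X\prec a$ if $\|X\|_{L^q}\lesssim a$ for each fixed $q$, provided $\epsilon_0$ is small in terms of $q$. Only finitely many $q$ are used. By the Minkowski and Hölder inequalities, such bounds may be added and multiplied.

### A.2 Proof of Theorem 3.1

Part (i) is Propositions B.2 and B.3. Part (ii) is Propositions 3.2 and C.3. Part (iii) is Proposition D.3.

For (iv), let $\widetilde{\mathcal E}$ be the risk of the surrogate $B^{\rm pop}+Q^\xi g(G)-\mathcal F$ from Appendix D. Since $Q^\xi$ is centered, Proposition D.3 gives
$$\widetilde{\mathcal E}\asymp\|(E^{\rm pop}+\mathcal FS)\Sigma_\infty^{1/2}\|_F^2+V/n .$$

We claim that $\widetilde{\mathcal E}\gtrsim\Upsilon$. If $n\ge k^{2-2r}$, then $\Upsilon\asymp V/n$ and the claim follows. Otherwise $k^{-2}\le1/n$. Lemma D.2 gives an index $j\lesssim1$ with $\Upsilon\lesssim\|\mathcal Fs_j\|^2+V/n$. Integrating Lemma B.1 against $\nu$ gives $\|E^{\rm pop}e_j\|\lesssim h(k)/h(j)\lesssim1/k$. Therefore
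$$\Upsilon\lesssim\|(E^{\rm pop}+\mathcal FS)e_j\|^2+V/n\lesssim\widetilde{\mathcal E}.$$
Since $\|\mathcal F\|_D^2\lesssim\Upsilon$, the triangle inequality now gives $\widetilde{\mathcal E}\asymp\mathcal E^{\rm pop}+\Upsilon$.

By (19), the mean squared $D$-distance from $B_L$ to the surrogate is at most $\bar c(\epsilon+k^{1-\zeta})\Upsilon$. This is at most $\widetilde{\mathcal E}/4$ if $k$ exceeds a large constant $k_0$ and $\epsilon_0$ is small. For $k\le k_0$, we have $\Upsilon\le2\epsilon$ and $\mathcal E^{\rm pop}\gtrsim k_0^{-b}$ by Lemma C.1. The same bound then holds after decreasing $\epsilon_0$. Hence $\mathcal E\asymp\mathcal E^{\rm pop}+\Upsilon$, and Proposition C.2 completes the proof. ∎

### A.3 Proof of Corollary 3.3

Every allocation satisfies $nM^2R\le\mathcal K$, $M\ge k$ and $R\gtrsim k^\zeta$. Conversely, constant steps $\eta_0$ use compute of order $nM^2R$.

(i) Write the risk of an allocation as $k_*^{-b}$. We have $V\gtrsim k^{(1-\delta)_+}$, so Theorem 3.1 forces
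$$k\gtrsim k_*,\qquad n\gtrsim k_*^{b+(1-\delta)_+},\qquad n^2\gtrsim k_*^{b+2-2r}=k_*^{\alpha+1}.$$
Since $b+1-\delta=\zeta+2r$, this gives $\mathcal T\gtrsim k_*^\gamma$ and $\mathcal K\gtrsim k_*^{\gamma+\zeta+2}$.

The stated allocation has $k\asymp M$ and $V\asymp M^{(1-\delta)_+}$. It satisfies (1) because $\gamma>1$, and its risk has order $M^{-b}$. Taking $M$ to be a small multiple of $k_{\rm opt}$ respects both caps.

(ii) The hypothesis implies $b>2\theta$. For bounded $P$, the variance and the $j=1$ term of Leak force
$$n\gtrsim\varepsilon^{-1},\qquad M^2k^\theta\gtrsim\max\{\varepsilon^{-1}k^{2-\theta},\ \varepsilon^{-2}k^{2-4r-3\theta}\}.$$
The first entry of the maximum increases in $k$, and the second decreases. They agree at $k=\varepsilon^{-1/(2\theta+4r)}$, which gives the lower bound.

For the upper bound, take $M\asymp\varepsilon^{-1/b}$, $P=\lceil M^\delta\rceil$, $R\asymp M^\alpha$ and $n\asymp M^{b+1}$. Then $k\asymp M$, $\mathsf U(k)\asymp M^{-b}$ and $V\asymp M$. Condition (1) holds because $b>\delta$. The risk has order $M^{-b}$, and the compute has order $M^{2b+4-2r}$. ∎

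## B Approximation error

### B.1 General residual bounds

Regular matrices $X$ and their profiles $x(\cdot)$ are defined before Lemma E.1. Fix $\tau\in\Gamma\cup\{0\}$ and let $\mu=h(M)+|\tau|$. Call an $M\times d$ matrix $Z$ *localized* if, for all $i$ and all regular $X$,
$$\mathrm{sv}_i(Z_\le)\lesssim i^{-r},\qquad \mathrm{sv}_i(Z_\le H_\le)\lesssim\mu i^{-r},\qquad \mathrm{sv}_i(Z_>X_>^{1/2})\lesssim x(M)^{1/2}i^{-r}.$$

**Lemma B.1.** We have $\mathrm{sv}_i(B^\tau)\lesssim i^{-r}$. This remains true if one entry of $H_\le$ is replaced by zero. The matrix $E^\tau$ is localized. So is $\tau B^*K'S$, where $K'=(SH'S^\top+\tau)^{-1}$ and $H'$ is any complex diagonal matrix with $|H'_{jj}-H_{jj}|\le cH_{jj}$.

For $\tau\in\Gamma$, every localized $Z$ satisfies
$$\begin{aligned}\|Z\Sigma_\infty^{1/2}\|_F^2&\lesssim(R|\tau|)^2\,\mathsf U(k),&\qquad \|Z(\Sigma_\xi+\Sigma_0)^{1/2}\|_F^2&\lesssim(R|\tau|)^2k^{1-\zeta-2r},\\ \|ZH^{1/2}\|^2&\lesssim R|\tau|\,h(k),&\sum_{j>i}j^{-\alpha}\|Ze_j\|^2&\lesssim i^{-b}\quad(1\le i\le M).\end{aligned}\tag{3}$$
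For $\tau=0$, these bounds hold with $M$ in place of $k$ and $1$ in place of $R|\tau|$.

*Proof.* Lemmas E.1 and E.2 give $\|K\|\lesssim1/\mu$, $\|G_>+\tau\|\lesssim\mu$ and $\|C_>\|\lesssim M^{-r}h(M)$. Since $S_\le H_\le=(G-G_>)F$,
$$KS_\le H_\le=\big(I-K(G_>+\tau)\big)F\tag{4}$$
has bounded norm. The singular value bound follows from
$$B^\tau=S_\le A_\le(KS_\le H_\le)^\top+C_>K.$$
This argument uses no lower bound on the entries of $H_\le$.

The identity $E^\tau HS^\top=\tau B^\tau$ gives
$$E^\tau_\le H_\le=\big(B^\tau(G_>+\tau)-C_>\big)F.$$
This proves the second localization bound. The other two follow from $E^\tau=SA-B^\tau S$ and Lemma E.1(i).

For $H'$, conjugate by $(G+|\tau|)^{-1/2}$ and use a Neumann series to get $\|K'\|\lesssim1/\mu$. Identity (4), applied to $H'$, then gives $\|K'S_\le H_\le\|\lesssim1$. Together with $\|\tau K'\|\lesssim1$ and the bound on $\mathrm{sv}_i(B^*)$, this shows that $\tau B^*K'S$ is localized.

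The squared norms of any $i$ columns of a matrix sum to at most its top $i$ squared singular values. A dyadic block $[i,2i)\cap[1,m]$ therefore carries squared column norm at most $\bar c\,i^{1-2r}\min\{1,\mu/h(i)\}^2$. Also $\|Z_>X_>^{1/2}\|_F^2\lesssim x(M)M^{1-2r}$. Summing these bounds proves the last inequality in (3), as well as
$$\|ZX^{1/2}\|_F^2\lesssim\sum_{j\le M}x(j)\,j^{-2r}\min\{1,\mu/h(j)\}^2 .$$
On $\Gamma$ we have $\mu\lesssim R|\tau|h(k)$. With (2), this gives the first line of (3). Finally,
$$\|ZH^{1/2}\|^2\le\|Z_\le H_\le\|\,\|Z_\le\|+\|Z_>H_>^{1/2}\|^2\lesssim\mu.$$
For $\tau=0$, use $\mu=h(M)$ in the same estimates. ∎

The proof also applies with $\Sigma_\infty$ in place of $H$ and $\tau=0$. The residual is then $E_\infty=SA-B_\infty^*S$.

### B.2 Approximation rate

This rate is due to Chen et al. (2026). We include a proof for completeness.

**Proposition B.2.** $\mathrm{Approx}\asymp M^{-b}$.

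*Proof.* Lemma B.1, applied to $E_\infty$, gives the upper bound. For the lower bound, use the blocks $I_1$ and $I_{l_0}$ from the proof of Lemma E.1. For every $B$,
$$\|(BS-SA)_{I_1}\|_F\ge cM^{1/2-r}-\bar c\|B\|_F,$$
$$\|(BS-SA)_{I_{l_0}}\|_F\ge c\|B\|_F-\bar c\,l_0^{-r}\sqrt{\log(el_0)}\,M^{1/2-r}.$$
The constants do not depend on $l_0$. For a large fixed $l_0$, one of the right-hand sides is therefore $\gtrsim M^{1/2-r}$. On both blocks, $\sigma_{\infty,j}\asymp M^{-\alpha}$. ∎

### B.3 Population distribution shift

**Proposition B.3.** Let $x_M=M^\delta/P$ and $\bar x=\min\{1,x_M\}$. Then $\mathrm{Shift}\lesssim\bar x^2\mathsf U(M)$. The reverse inequality holds if $\theta<\alpha$.

*Proof.* Put $\Delta=H-\Sigma_\infty$. Then
$$\Delta_{jj}=(\sigma_{0,j}-\sigma_{\infty,j})\frac1P\sum_{p<P}a_j^{2p},\qquad |\Delta_{jj}|\lesssim j^{-\zeta}/P.\tag{5}$$

**Upper bound.** For $x_M\ge1$, use (3) and the least-squares identity $2(\mathrm{Approx}+\mathrm{Shift})=\|E^0\Sigma_\infty^{1/2}\|_F^2$.

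For $x_M\le1$, the normal equations give $B^*-B_\infty^*=E_\infty\Delta S^\top G^{-1}$. Hence $\mathrm{Shift}\lesssim\|E_\infty\Delta S^\top G^{-1/2}\|_F^2$. The head coordinates contribute at most $\bar cx_M^2\mathrm{Approx}$. The tail part is
$$\big(S_>A_>\Delta_>S_>^\top-B_\infty^*S_>\Delta_>S_>^\top\big)G^{-1/2}.$$
Its Frobenius norm is $\lesssim M^{1/2-r}\cdot x_MM^{-\alpha}\cdot M^{\alpha/2}=x_MM^{-b/2}$.

**Lower bound.** Let $\theta<\alpha$, and define
$$\mathcal Z=(H_\le^{-1}+S_\le^\top G_>^{-1}S_\le)^{-1}\asymp h(M)I.$$
Woodbury's identity gives $G^{-1}S_\le H_\le=G_>^{-1}S_\le\mathcal Z$. Consequently $E^0_\le H_\le=(S_\le A_\le-C_>G_>^{-1}S_\le)\mathcal Z$. For $j\le m$, this yields $f_j^\top E^0e_j=a_jp_j-o_j$, where
$$p_j=\frac{\mathcal Z_{jj}}{H_{jj}}\asymp\frac{h(M)}{h(j)},\qquad o_j=\frac{f_j^\top C_>G_>^{-1}S_\le\mathcal Ze_j}{H_{jj}}.$$
A superscript $\infty$ denotes the same quantities built from $\Sigma_\infty$.

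First, $|o_j-o_j^\infty|\lesssim\bar xM^{-r}h(M)/h(j)$. For $x_M\ge1$, each of $o_j$ and $o_j^\infty$ obeys this bound. For $x_M\le1$, equation (5) shows that each factor $H_{jj}^{-1},C_>,G_>^{-1},\mathcal Z$ differs from its stationary version by $O(x_M)$ times its norm.

Second, $\mathcal Z\succeq(1+cx_M)\mathcal Z^\infty$. For $x_M$ above a large constant, this follows from $h(M)=(1+x_M)M^{-\alpha}$. For bounded $x_M$ and large $M$, equation (5) gives
$$G_>\succeq(1+cx_M)D_>,\qquad H_\le^{-1}-\Sigma_{\infty,\le}^{-1}\preceq\bar c\,x_MM^{\alpha-\delta}I.$$
Thus $(\mathcal Z^\infty)^{-1}-\mathcal Z^{-1}\succeq(c-\bar cM^{-\delta})x_MM^\alpha I\gtrsim x_M\mathcal Z^{-1}$, as required.

It follows that
$$\frac{p_j^\infty}{p_j}\le\frac{1+\bar c(j/M)^\delta x_M}{1+cx_M}.$$
For $j/M$ below a small constant, we obtain $p_j-p_j^\infty\gtrsim\bar xp_j$, and hence
$$\|(B^*-B_\infty^*)s_j\|\gtrsim a_j(p_j-p_j^\infty)-|o_j-o_j^\infty|\gtrsim\bar x\,j^{-r}\frac{h(M)}{h(j)}.$$
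Square, multiply by $\sigma_{\infty,j}$ and sum. The indices $j\le cM$ carry a constant fraction of $\mathsf U(M)$, because its terms with $j\asymp M$ are comparable. ∎

## C Bias bound

### C.1 General lower bound

**Lemma C.1.** There is a constant $c_1>0$ with the following property. If $i\le M/4$ and $Y\in\mathbb R^{M\times M}$ satisfies $\mathrm{sv}_i(Y)\le c_1$, then
$$\|(SA-B^*YS)\Sigma_\infty^{1/2}\|_F^2\gtrsim i^{-b}.$$
In particular, $\mathcal E^{\rm pop}\gtrsim k^{-b}$.

*Proof.* Lemmas E.1 and B.1, with the product inequality for singular values, give
$$\mathrm{sv}_{4i}(SA\Sigma_\infty^{1/2})\gtrsim i^{-r-\alpha/2},\qquad \mathrm{sv}_{3i}(B^*YS\Sigma_\infty^{1/2})\lesssim c_1i^{-r-\alpha/2}.$$
By Weyl's inequality, the difference has at least $i$ singular values $\gtrsim i^{-r-\alpha/2}$. This proves the first claim.

If $k\le cM$, take $Y=I-\psi(G)$ and $i=\lceil\bar ck\rceil$, using $\mathrm{sv}_i(Y)\le R\mu_i(G)\lesssim(k/i)^\zeta$. Otherwise use $\mathcal E^{\rm pop}\ge\mathrm{Approx}$. ∎

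*Proof of Proposition 3.2.* Take $Y=I-\widehat\psi$, so that $\mathrm{sv}_i(Y)\le R\mu_i(\widehat G)$. We bound the eigenvalues of $\widehat G$ in three ways.

- By Ky Fan's principle, $i\mu_{2i}(\widehat G)$ is at most the trace of $\widehat G$ on the bottom $M-i$ eigenvectors of $G$. Hence $\mathbb E\mu_{2i}(\widehat G)\lesssim h(i)$.
- We have $\mu_i(\widehat G)=0$ for $i>n$.
- For $p\ge p_0=\lceil\delta/(2r)\rceil$, we have $\Sigma_p\lesssim\Sigma_\xi$. Earlier positions contribute rank at most $p_0N$. Applying the first argument to the later positions gives $\mathbb E\mu_{p_0N+2i}(\widehat G)\lesssim i^{-\alpha}$.

By Markov's inequality, some deterministic $i\lesssim\min\{k,n,N+R^{1/\alpha}\}$ satisfies $\mathrm{sv}_i(Y)\le c_1$ with probability at least $1/2$. Now
$$B^*\widehat\psi S=(SA-B^*YS)-E^0,\qquad \|E^0\Sigma_\infty^{1/2}\|_F^2\lesssim\mathsf U(M)\asymp M^{-b}.$$
Since $i/M$ is small, Lemma C.1 gives $\mathrm{Bias}\gtrsim i^{-b}$. ∎

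### C.2 Population risk and leakage

**Proposition C.2.** We have $\mathcal E^{\rm pop}\asymp k^{-b}+\mathrm{Leak}$. If $b\ge2\theta$, this excludes an additional event of probability at most $\bar c\exp(-ck^{1-2r})$.

*Proof.* Integrating (3) against $\nu$ and using Lemma C.1 gives
$$k^{-b}\lesssim\mathcal E^{\rm pop}\lesssim\mathsf U(k).$$
This settles the case $b<2\theta$, and also the case of bounded $k$. Assume that $k$ is large. By (3), the coordinates $j>ck$ contribute $O(k^{-b})$ to $\mathcal E^{\rm pop}$. They contribute at most the same order to Leak.

**Removing one column.** Fix $j\le k/2$, and write
$$s=s_j,\qquad \beta=h(k)/h(j),\qquad \kappa^2=k^{1-2r}/M.$$
Let $G_-,C_-,K_-$ denote $G,C,K$ with $H_{jj}$ replaced by zero. Put $\mathcal W=H^{1/2}S^\top SH^{1/2}$. The Sherman–Morrison and Woodbury identities give
$$\pi(\tau):=\frac1{1+H_{jj}s^\top K_-s}=\tau\,e_j^\top(\mathcal W+\tau)^{-1}e_j,\qquad E^\tau e_j=\pi(\tau)\,(a_js-C_-K_-s).$$
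Therefore
$$E^{\rm pop}e_j=a_jys-\chi,\qquad y=\int\pi\,d\nu=e_j^\top\psi(\mathcal W)e_j,\qquad \chi=\int\pi\,C_-K_-s\,d\nu.$$

For real $t\ge0$, we have $s^\top(G_-+t)^{-1}s\asymp(t+h(M))^{-1}$. The upper bound uses $G_-\succeq G_>$. The lower bound follows from Cauchy–Schwarz, since $f_j^\top s=1$ and $f_j^\top G_-f_j=f_j^\top G_>f_j\lesssim h(M)$.

The spectral theorem for $\mathcal W$ now gives
$$|\pi(\tau)|\lesssim\pi(|\tau|)\lesssim R|\tau|\beta,\qquad y\ge\pi(0+)\gtrsim h(M)/h(j).\tag{6}$$
For the second bound, note that $\pi(0+)$ is the squared norm of the projection of $e_j$ on $\ker\mathcal W$, while $\psi\ge0$ and $\psi(0)=1$.

**Five quadratic forms.** Let $X\succeq0$ be independent of $s$. Lemma 1 of Laurent and Massart (2000) gives, with probability at least $1-2e^{-t}$,
$$|Ms^\top Xs-\operatorname{Tr}X|\le2\|X\|_F\sqrt t+2\|X\|t\le\tfrac12\operatorname{Tr}X+4t\|X\|.$$
Set $\Psi=C_-\psi(G_-)=\int\tau C_-K_-\,d\nu$. Apply the inequality with $t=ck^{1-2r}$ to the five matrices below, defining them as zero if $\|G_-\|>\Lambda$. The listed bounds hold on $\mathcal G$. The last four rows are claimed only for $k\le c_2M$, with $c_2$ small.

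| $X$ | Trace | Norm | Consequence |
|---|---|---|---|
| $\operatorname{Re}\int(C_-K_-)^*C_-K_-\,d\lvert\nu\rvert$ | $\lesssim k^{1-2r}$ | $\lesssim1$ | $\int\lVert C_-K_-s\rVert^2d\lvert\nu\rvert\lesssim\kappa^2$ |
| $G_-(G_-+\lambda)^{-1}$ | $\lesssim k$ | $\le1$ | $s^\top Xs\lesssim k/M$ |
| $G_-\psi(G_-)$ | $\asymp\lambda k$ | $\le\lambda$ | $s^\top Xs\asymp\lambda k/M$ |
| $\Psi^\top\Psi$ | $\asymp\lambda^2k^{1-2r}$ | $\lesssim\lambda^2$ | $\lVert\Psi s\rVert\asymp\lambda\kappa$ |
| $((\Psi+\Psi^\top)^2)^{1/2}$ | $\lesssim\lambda k^{1-r}$ | $\lesssim\lambda$ | $\lvert s^\top\Psi s\rvert\lesssim\lambda\kappa\sqrt{k/M}$ |

To verify the table, combine Lemma B.1 with $\|K_-\|\lesssim R$ to get
$$\mathrm{sv}_i(C_-K_-)\lesssim i^{-r}\min\{1,Rh(i)\}.$$
Thus $C_-K_-$ has operator norm $O(1)$, squared Frobenius norm $O(k^{1-2r})$ and nuclear norm $O(k^{1-r})$. This gives the upper bounds in rows 1, 4 and 5. Those in rows 2 and 3 follow from $\mu_i(G_-)\lesssim h(i)$ and $x\psi(x)\le\min\{x,\lambda\}$.

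For $k\le i\le2k$, interlacing gives $\mu_i(G_-)\asymp\lambda$ and $\mu_i(C_-)\asymp\lambda k^{-r}$. This yields the lower bound in row 3. For row 4, use the trace rearrangement inequality
$$\operatorname{Tr}\big(C_-^2\psi(G_-)^2\big)\ge\sum_i\mu_i(C_-)^2\,\psi(\mu_i(G_-))^2 .$$

A union bound over $j\le k/2$ gives the stated exceptional probability. Row 1 and (6) imply $\|\chi\|\lesssim\beta\kappa$.

**The case $k\le c_2M$.** Let $\tilde h=H_{jj}\|s\|^2$, so that $\tilde h\le\|G\|$ and $\beta\asymp\lambda/\tilde h$. Let
$$\phi(\tau)=s^\top G_-K_-s=\|s\|^2-\tau s^\top K_-s.$$
Row 2 gives $|\phi|\lesssim k/M$. The identity $\pi\cdot(\tau+\tilde h-H_{jj}\phi)=\tau$ can be written in two ways:
$$\pi=\frac\tau{\tilde h}+\frac{H_{jj}\phi-\tau}{\tilde h}\,\pi,\qquad \pi=\frac\tau{\tau+\tilde h}+\frac{H_{jj}\phi}{\tau+\tilde h}\,\pi .$$
Put $\iota=\beta+k/M$. The first identity and (6) give $\pi=\tau/\tilde h+O((R|\tau|)^2\beta\iota)$. Substituting this in the second gives
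$$\pi=\frac\tau{\tau+\tilde h}+\frac{H_{jj}\tau\phi}{\tilde h^2}+O\big((R|\tau|)^2\beta\iota\,k/M\big).$$
After integration,
$$y=\psi(\tilde h)+\frac{H_{jj}}{\tilde h^2}\,s^\top G_-\psi(G_-)s+O(\iota\beta k/M),\qquad \chi=\frac{\Psi s}{\tilde h}+O(\iota\beta\kappa).$$

For $j\le ck$ and small $c_2$, the number $\iota$ is small. Row 3 then gives $y\asymp\psi(\tilde h)+\beta k/M$. By rows 4 and 5, the component of $\chi$ orthogonal to $s$ has norm $\gtrsim\beta\kappa$. Hence $\|E^{\rm pop}e_j\|\gtrsim\beta\kappa\gtrsim\|\chi\|$, and the triangle inequality gives
$$\|E^{\rm pop}e_j\|\asymp j^{-r}\big(\psi(\tilde h)+\beta k/M\big)+\beta\kappa .$$
Square and sum with weights $j^{-\alpha}$. Since $\psi(\tilde h)\le\exp(-c(k/j)^\zeta)$, the terms involving $\psi$ contribute $O(k^{-b})$. The other terms are those of Leak. Together with $\mathcal E^{\rm pop}\gtrsim k^{-b}$, this proves the claim.

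**The case $k>c_2M$.** Now $\mathrm{Leak}\asymp\mathsf U(k)$. By (6),
$$\|E^{\rm pop}e_j\|\ge a_jy\|s\|-\|\chi\|\ge\beta\,(cj^{-r}-\bar cM^{-r}).$$
Summing over $j\le ck$ gives $\mathcal E^{\rm pop}\gtrsim\mathsf U(k)$. ∎

### C.3 Empirical bias upper bound

**Proposition C.3.** Under (1), $\mathrm{Bias}\lesssim\mathsf U(k)+k^{1-\zeta-2r}V/n$. If $\delta<1$, the right-hand side has order $k^{-b}$.

*Proof.* We use the notation of Appendix D. On the event $\mathcal A$,
$$B^*\widehat\psi=\int\tau B^*\widehat K\,d\nu.$$
Take $Z=\tau B^*KS$ in Lemma D.1. Its score is $Q=\tau B^*K(\widehat G-G)$, so $\tau B^*\widehat K=\tau B^*K-Q\widehat K$. The resolvent identity gives
$$\mathcal MK'=\tau B^*KS(H-H')S^\top K'=\tau B^*(K'-K).$$
Lemma D.1 therefore yields $[\![\tau B^*\widehat K-\tau B^*K']\!]\lesssim\sigma\sqrt{V/n}$.

Both $Z$ and $\tau B^*K'S$ are localized. By (3),
$$[\![\tau B^*\widehat K]\!]^2\lesssim(R|\tau|)^2\big(\mathsf U(k)+k^{1-\zeta-2r}V/n\big).$$
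Integrate against $\nu$. The complement of $\mathcal A$ contributes at most $\|B^*\|^2\operatorname{Tr}(D)\,\mathbb P(\mathcal A^c)\lesssim n^{-b}\le k^{-b}$.

For $\delta<1$, we have $\mathsf U(k)\asymp k^{-b}$ and $V\asymp\omega k^{1-\delta}$. The second term is then $O(\epsilon k^{-b})$. ∎

## D Variance bound

Assume (1). Indices $s,t,l$ range over the $n$ pairs $(i,p)$ with $p<P$. We use $v_t,\Phi,\Phi_{st},\Sigma_{st},w_t$ from Lemma E.3 and $\Theta,\Xi,\mathcal A$ from Lemma E.4. Set
$$[\![X]\!]^2=\mathbb E\big[\mathbf 1_{\mathcal A}\|X\|_D^2\big],\qquad W=G_\lambda^{-1/2}D^{1/2}.$$
Lemma E.1 gives $\|W\|\lesssim1$ and $\|W\|_F^2\asymp V$.

### D.1 General expansion of a score

For $\tau\in\Gamma$, let $\Pi_{st}=u_s^\top\widehat Ku_t/n$ be the hat matrix. Put $\bar\Pi_{st}=\mathbb E\Pi_{st}$ on the slanted sides of $\Gamma$, and $\bar\Pi_{st}=0$ on the vertical side. Define
$$H'=H-\frac1n\sum_{s,t}\bar\Pi_{st}\Sigma_{st},\qquad K'=(SH'S^\top+\tau)^{-1}.$$
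Let $J,\widehat J,J'$ be $K,\widehat K,K'$ multiplied on both sides by $G_\lambda^{1/2}$.

Lemma E.2 gives $\|J\|\lesssim1$. On the slanted sides, it also gives $\|\widehat J\|\lesssim\Xi$ and the deterministic bound $\|\Pi\|\le\sup_{x\ge0}|x/(x+\tau)|\lesssim1$. Since $\widehat J^{-1}=J^{-1}+\Theta$ and $\|v_t\|\prec\sqrt{\omega k}$, on these sides we have
$$\|\widehat J\|\prec1,\qquad \|\widehat J-J\|\prec\sqrt\epsilon,\qquad |\Pi_{st}|\prec\epsilon.\tag{7}$$
By (20), $n^{-1}\sum_{s,t}\Sigma_{st}\lesssim H$. Consequently, on all of $\Gamma$,
$$|H'_{jj}-H_{jj}|\lesssim\epsilon H_{jj},\qquad \|J'-J\|\lesssim\epsilon.\tag{8}$$

**Lemma D.1.** For $t=(i,p)$, consider either of two choices:

- $z_t=S\xi_{i,p+1}$, with $\sigma=1$;
- $z_t=Zx_t$ for a deterministic complex matrix $Z$, with $\sigma=\|Z(\Sigma_\xi+\Sigma_0)^{1/2}\|_F$.

Put
$$Q=\frac1n\sum_t\big(z_tu_t^\top-\mathbb E[z_tu_t^\top]\big),\qquad \mathcal M=\frac1n\sum_{s,t}\bar\Pi_{st}\,\mathbb E[z_su_t^\top].$$
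Uniformly in $\tau\in\Gamma$,
$$[\![QK]\!]\lesssim\sigma\sqrt{V/n},\qquad [\![Q\widehat K-QK+\mathcal MK']\!]\lesssim\sigma\sqrt{\epsilon V/n}.$$

*Proof.* By linearity, we may take $Z$ real.

**Poincaré inequality.** A joint covariance is at most twice the direct sum of its two marginal covariances. By Lemma E.3, the covariance of $(z_t,v_t)_t$ is therefore dominated, up to a constant, by that of mutually independent centered Gaussian vectors $\dot z_t,\dot v_t$ with
$$\mathbb E\|\dot z_t\|^2\lesssim\sigma^2,\qquad \operatorname{Cov}(\dot v_t)=w_t\Phi.$$
Take these vectors independent of the data. For a smooth matrix function $f$ of $(z_t,v_t)_t$, let $\dot f$ be its derivative in this random direction. The Gaussian Poincaré inequality gives
$$\mathbb E\|f-\mathbb Ef\|_F^2\lesssim\mathbb E\|\dot f\|_F^2.\tag{9}$$

Write $\mathsf Q=QG_\lambda^{-1/2}$. Then
$$\dot{\mathsf Q}=\frac1n\sum_t(\dot z_tv_t^\top+z_t\dot v_t^\top),\qquad \dot\Theta=\frac1n\sum_t(\dot v_tv_t^\top+v_t\dot v_t^\top).$$
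Let $\dot{\mathbb E}$ average over the dotted variables only. Since $n^{-1}\sum_tv_tv_t^\top\preceq(1+\|\Theta\|)I$, any data-dependent matrices $X,Y$ satisfy
$$\begin{aligned}\dot{\mathbb E}\|\dot{\mathsf Q}X\|_F^2&\lesssim\frac1n\Big(\sigma^2(1+\|\Theta\|)+\frac1n\sum_tw_t\|z_t\|^2\Big)\|X\|_F^2,\\ \dot{\mathbb E}\|Y\dot\Theta X\|_F^2&\lesssim\frac\omega n(1+\|\Theta\|)\,\|Y\|_F^2\,\|X\|_F^2.\end{aligned}\tag{10}$$
The large bracket is $\prec\sigma^2$. Taking $X=JW$ in (9) and (10) proves the first claim.

Directly, $\mathbb E\|\dot{\mathsf Q}\|_F^2\lesssim\sigma^2n^{-2}\sum_tw_tk\lesssim\sigma^2k/n$. Without whitening, Lemma E.3 dominates the inputs by independent vectors with bounded second moments. The same computation then gives $\mathbb E\|Q\|_F^2\lesssim\sigma^2/n$. By hypercontractivity, all moments of a Gaussian polynomial of degree two are comparable. Thus
$$\|\mathsf Q\|_F\prec\sigma\sqrt{k/n},\qquad \|Q\|_F\prec\sigma/\sqrt n .$$

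**The vertical side.** On $\mathcal A$, both resolvents have norm at most one. Hence
$$[\![Q(\widehat K-K)]\!]^2\lesssim\mathbb E\big[\|Q\|_F^2\|\widehat G-G\|_F^2\big]\lesssim\sigma^2/n^2.$$
Since $\mathcal M=0$ and $\epsilon\ge1/n$, this suffices.

From now on, $\tau$ lies on a slanted side. There $\widehat K$ is smooth and bounded, with derivatives of polynomial growth. Put $Y=\mathsf Q\widehat J$, so that $\|Y\|_F\prec\sigma\sqrt{k/n}$.

**Fluctuation.** Let $f=Q(\widehat K-K)D^{1/2}=\mathsf Q(\widehat J-J)W$. Then
$$\dot f=\dot{\mathsf Q}(\widehat J-J)W-Y\dot\Theta\widehat JW.$$
By (7), (9) and (10),
$$\mathbb E\|f-\mathbb Ef\|_F^2\lesssim\frac{\sigma^2}n\epsilon V+\frac\omega n\cdot\frac{\sigma^2k}nV\lesssim\frac{\sigma^2\epsilon V}n.\tag{11}$$

We also need the fluctuation of the hat matrix. Its derivative is
$$\dot\Pi_{st}=\frac1n\sum_l\Big[(I-\Pi)_{sl}\,\dot v_l^\top\widehat Jv_t+(I-\Pi)_{tl}\,\dot v_l^\top\widehat Jv_s\Big].$$
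Using $\|\Pi\|\lesssim1$ and $w_l\le2\omega$ in (9), we get
$$\mathbb E|\Pi_{st}-\bar\Pi_{st}|^2\lesssim\frac{\omega\cdot\omega k}{n^2}=\frac{\epsilon^2}k.\tag{12}$$

**Mean.** We have $\mathbb Ef=\mathbb E[Y]W$. Since $Y(J^{-1}+\Theta)=\mathsf Q$ is centered,
$$\mathbb E[Y]J^{-1}=-\mathbb E[Y\Theta].$$
Let a tilde denote differentiation along an exact independent copy $(\tilde z_t,\tilde v_t)_t$ of the data. Gaussian integration by parts states that $\mathbb E[\varphi\,v_t^\top]=\mathbb E[\tilde\varphi\,\tilde v_t^\top]$. Apply it to $\varphi=Yv_t$, using
$$\tilde Y=\frac1n\sum_s\big[(\tilde z_s-Y\tilde v_s)v_s^\top+(z_s-Yv_s)\tilde v_s^\top\big]\widehat J.$$
The term $\mathbb E[Y\tilde v_t\tilde v_t^\top]$ cancels the centering in $\Theta$. Since $\widehat J^\top=\widehat J$, we obtain
$$\mathbb E[Y\Theta]=\mathcal MG_\lambda^{-1/2}-\mathbb E[Y]\,\frac1n\sum_{s,t}\bar\Pi_{st}\Phi_{st}-T_1+T_2,\tag{13}$$
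where
$$T_1=\frac1n\sum_{s,t}\mathbb E[(\Pi_{st}-\bar\Pi_{st})Y]\,\Phi_{st},\qquad T_2=\frac1{n^2}\sum_{s,t}\mathbb E[(z_s-Yv_s)v_t^\top\widehat J]\,\Phi_{st}.$$

By (12) and Lemma E.3, $\|T_1\|_F\lesssim(\epsilon/\sqrt k)\,\sigma\sqrt{k/n}=\epsilon\sigma/\sqrt n$.

For $T_2$, we have $\sum_t\|v_t^\top\widehat J\Phi_{st}\|\prec w_s\sqrt{\omega k}$. Moreover,
$$\mathbb E\,\frac1n\sum_s\|Yv_s\|^2\le\mathbb E\big[(1+\|\Theta\|)\|Y\|_F^2\big]\lesssim\frac{\sigma^2k}n,\qquad \frac1n\sum_sw_s^2\lesssim\omega.$$
Bound the $z_s$ terms individually, and apply Cauchy–Schwarz to the sum of the $Yv_s$ terms. This gives
$$\|T_2\|_F\lesssim\frac{\sqrt{\omega k}}n\Big(\sigma+\sigma\sqrt{\omega k/n}\Big)\lesssim\sigma\sqrt{\epsilon/n}.$$

Finally, $(J')^{-1}=J^{-1}-n^{-1}\sum_{s,t}\bar\Pi_{st}\Phi_{st}$. Thus (13) yields
$$\mathbb Ef=-\mathcal MK'D^{1/2}+(T_1-T_2)J'W.$$
Together with (11), this proves the second claim. ∎

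### D.2 The feedback matrix

Let $Q^\xi$ and $\mathcal M^\xi$ correspond to the first choice in Lemma D.1. Write $s<t$ when $s$ precedes $t$ on the same trajectory, and let $t-s$ be their lag. With $\Omega_q=SA^q\Sigma_\xi S^\top$, define
$$\mathcal F_\tau=\frac1{n^2}\sum_{s<t}\operatorname{Tr}(KS\Sigma_{st}S^\top)\,\Omega_{t-s-1}K,\qquad \mathcal F=\int\mathcal F_\tau\,d\nu.$$
The matrix $\mathcal F$ is deterministic, and it is real by Lemma E.2(iii).

**Lemma D.2.** Uniformly on $\Gamma$,
$$\|\mathcal M^\xi K'-\mathcal F_\tau\|_D^2\lesssim\epsilon\Upsilon,\qquad \|\mathcal F_\tau\|_G\lesssim k^{1-r}/n.\tag{14}$$
Moreover, some index $j\lesssim1$ satisfies $\|\mathcal Fs_j\|^2+V/n\gtrsim\Upsilon$.

*Proof.* We have $\mathbb E[z_su_t^\top]=\Omega_{t-s-1}$ for $s<t$, and this expectation is zero otherwise. Also, for $s\ne t$,
$$\|\Omega_qG_\lambda^{-1/2}\|_F\le\|\Omega_q^{1/2}\|_F\|\Omega_q^{1/2}G_\lambda^{-1/2}\|\lesssim\rho^q,\qquad |\operatorname{Tr}(J\Phi_{st})|\lesssim w_sk^{1-r}.\tag{15}$$
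Since $\operatorname{Tr}(KS\Sigma_{st}S^\top)=\operatorname{Tr}(J\Phi_{st})$, this proves the second bound in (14). On the vertical side, $\mathcal M^\xi=0$ and $\|K\|\le1$. There $\|\mathcal F_\tau\|_D\lesssim1/n$, which proves the first bound.

**Off-diagonal means.** On a slanted side, fix $s\ne t$. Integration by parts in the first factor of $v_s^\top\widehat Jv_t$ gives
$$n\bar\Pi_{st}=\mathbb E\operatorname{Tr}(\widehat J\Phi_{st})-\sum_l\mathbb E\big[\operatorname{Tr}(\widehat J\Phi_{sl})\Pi_{lt}\big]-\frac1n\sum_l\mathbb E\big[v_l^\top\widehat J\Phi_{sl}\widehat Jv_t\big].$$
By (7), (12) and Lemma E.3:

- the first term equals $\operatorname{Tr}(J\Phi_{st})+O(\sqrt\epsilon\,w_sk^{1-r})$;
- the terms $l\ne s$ of the middle sum total $O(\epsilon w_sk^{1-r})$;
- its term $l=s$ is $O\big(w_sk(|\bar\Pi_{st}|+\epsilon/\sqrt k)\big)$;
- the last sum is $O(\epsilon w_s)$.

We have $w_sk\le2\epsilon n$ and $\sqrt k\le k^{1-r}$. Absorbing the term containing $|\bar\Pi_{st}|$, with the help of (15), gives
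$$|n\bar\Pi_{st}-\operatorname{Tr}(J\Phi_{st})|\lesssim\sqrt\epsilon\,w_sk^{1-r}.\tag{16}$$
Equations (8), (15) and (16) imply $\|\mathcal M^\xi K'-\mathcal F_\tau\|_D\lesssim\sqrt\epsilon\,k^{1-r}/n$. This completes the proof of (14).

**Lower bound.** If $\theta\ge\alpha$, then $V\asymp k$ and $\Upsilon\asymp V/n$, so there is nothing to prove. Let $\theta<\alpha$.

Expand both traces in $\operatorname{Tr}(\mathcal F_\tau G)$ in an eigenbasis of $G$, and integrate against $\nu$. The matrices $S\Sigma_{st}S^\top$ and $\Omega_q$ are positive semidefinite. By Lemma E.2(iii), every resulting term is nonnegative. Keep only the terms of lag one. Since $\Sigma_0\gtrsim\Sigma_\xi$,
$$\frac1n\sum_{t-s=1}\Sigma_{st}\succeq\frac AP\big(\Sigma_0+(P-2)\Sigma_\xi\big)\gtrsim AH.$$
Lemmas E.1 and E.2(iii) now give
$$\operatorname{Tr}(\mathcal FG)\gtrsim\frac1n\operatorname{Tr}(CG_\lambda^{-1})\operatorname{Tr}(\Omega_0GG_\lambda^{-1})\gtrsim\frac{k^{1-r}}n.\tag{17}$$
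For the last step, the first trace has order $k^{1-r}$. The second is $\gtrsim\operatorname{Tr}(\Omega_0G)\gtrsim\|s_1\|^4\gtrsim1$.

On the other hand, for $j_0\le m$, Cauchy–Schwarz gives
$$\operatorname{Tr}(\mathcal FG)=\sum_jH_{jj}\,s_j^\top\mathcal Fs_j\lesssim\sum_{j\le j_0}\|\mathcal Fs_j\|+\|\mathcal F\|_G\,j_0^{(1-\zeta)/2}.$$
Choose $j_0$ to be a large constant. By (14) and (17), some $j\le j_0$ satisfies $\|\mathcal Fs_j\|\gtrsim k^{1-r}/n$. ∎

### D.3 Specific GD-variance bound

**Proposition D.3.** We have $\mathbb E\|Q^\xi g(G)\|_D^2\asymp V/n$, and
$$\mathbb E\|\widehat E\widehat g-Q^\xi g(G)+\mathcal F\|_D^2\lesssim(\epsilon+M^{1-\zeta})\Upsilon,\tag{18}$$
$$\mathbb E\|B_L-B^{\rm pop}-Q^\xi g(G)+\mathcal F\|_D^2\lesssim(\epsilon+k^{1-\zeta})\Upsilon.\tag{19}$$
Consequently, $\mathrm{Var}\asymp\Upsilon$.

*Proof.* The summands of $Q^\xi$ are martingale differences, so $\mathbb E[Q^{\xi\top}Q^\xi]=\operatorname{Tr}(\Omega_0)G/n$. The first claim follows from $\operatorname{Tr}\Omega_0\asymp1$, $g(x)\asymp(x+\lambda)^{-1}$ and Lemma E.1(iii).

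Let $Q^Z$ denote the score for $z_t=Zx_t$. Its matrix $\mathcal M$ equals $Z(H-H')S^\top$. By (8),
$$\|\mathcal MK'\|_D^2\lesssim\epsilon^2\|ZH^{1/2}\|^2V.$$
By (2), $\epsilon h(k)\asymp k^{1-\zeta}/n$. Hence Lemma D.1 and (3) give
$$[\![Q^{E^\tau}\widehat K]\!]^2\lesssim(R|\tau|)^2k^{1-\zeta}\frac Vn,\qquad [\![Q^{E^0}\widehat K]\!]^2\lesssim(M^{1-\zeta}+\epsilon)\frac Vn .$$
Lemmas D.1 and D.2 give $[\![Q^\xi\widehat K-Q^\xi K+\mathcal F_\tau]\!]^2\lesssim\epsilon\Upsilon$.

On $\mathcal A$ the safeguard is inactive, so $\widehat g=\int\widehat K\,d\nu$. Since $C-B^\tau G=\tau B^\tau$,
$$\widehat E=Q^\xi+Q^{E^0},\qquad \widehat C\widehat K-B^\tau=(Q^\xi+Q^{E^\tau})\widehat K.$$
Integrating against $\nu$ and applying Minkowski's inequality proves (18) and (19) on $\mathcal A$.

For every sample, the safeguard ensures $\|\widehat g\|\le2\|(\widehat G+\lambda)^{-1}\|\lesssim\Xi/h(k)\prec n^\alpha$. Each matrix in (18) and (19) therefore has $L^4$ norm bounded by a fixed power of $n$. By Lemma E.4 and Cauchy–Schwarz, $\mathcal A^c$ contributes $O(n^{-2})=O(\epsilon\Upsilon)$.

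Finally, Lemma D.2 gives
$$\mathbb E\|Q^\xi g(G)-\mathcal F\|_D^2=\mathbb E\|Q^\xi g(G)\|_D^2+\|\mathcal F\|_D^2\asymp\Upsilon.$$
For small $\epsilon_0$ and large $M$, (18) transfers this order to Var. ∎

## E Auxiliary lemmas

Call a diagonal $d\times d$ matrix $X$ *regular with profile $x$* if $X_{jj}\asymp x(j)=j^{-q}+tj^{-q'}$, where $q,q'>1$ are fixed and $t\ge0$. Constants below do not depend on $t$. The matrices $H,\Sigma_0,\Sigma_\infty$ and $\Sigma_\xi+t\Sigma_0$ are regular, as are their products with $A$ and $A^2$.

**Lemma E.1 (Simultaneous sketch comparison).** There is an event $\mathcal G$ of probability at least $1-\bar ce^{-cM}$, not depending on $N$, $P$ or the schedule, on which the following hold for every regular $X$.

**(i)** The singular values of $S_\le$ have order one, and $S_>X_>S_>^\top\asymp x(M)I$.

**(ii)** For a single square matrix $T$ with singular values of order one,
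$$SXS^\top\asymp T\operatorname{diag}(x(1),\dots,x(M))T^\top.$$
In particular, $\mu_j(SXS^\top)\asymp x(j)$.

**(iii)** We have
$$\operatorname{Tr}(SXS^\top G_\lambda^{-1})\asymp\sum_{j\le k}\frac{x(j)}{h(j)},\qquad S\Sigma_0S^\top\lesssim\omega G_\lambda,\qquad \operatorname{Tr}(DGG_\lambda^{-2})\asymp V.$$

*Proof.* The singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Split the indices $j>m$ into consecutive blocks $I_1,I_2,\dots$ of length $2M$, the last possibly shorter. Let $l_0$ be the constant chosen in Proposition B.2. The block $I_{l_0}$ is complete because $d\ge\bar cM$. Let $\mathcal G$ be the event that $S_\le$ has singular values of order one and
$$\|S_{I_l}\|^2\lesssim\log(el)\ \text{ for all }l,\qquad S_{I_l}S_{I_l}^\top\gtrsim I\ \text{ for }l\in\{1,l_0\}.$$
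A union bound gives its probability, using $t^2=M\log(el)$ for the upper bounds and $t^2=cM$ otherwise. Since $\sum_ll^{-q}\log(el)<\infty$ for $q>1$, part (i) follows.

For (ii), append to $S_\le$ an orthonormal basis of the orthogonal complement of its range, and call the result $T$. By (i), $SXS^\top\asymp S_\le X_\le S_\le^\top+x(M)TT^\top$. This gives (ii), because $x$ decreases and $x(m)\asymp x(M)$.

By (ii) and (2), $G_\lambda\asymp T\operatorname{diag}(h(j\wedge k))T^\top$. The first two claims of (iii) follow, using $\sum_{j>k}x(j)\lesssim kx(k)$. The upper bound in the third follows from $GG_\lambda^{-2}\preceq G_\lambda^{-1}$. For its lower bound, let $T_j$ be the $j$th column of $T$, with $j\le k$. By Cauchy–Schwarz,
$$T_j^\top GG_\lambda^{-2}T_j\ge\frac{(T_j^\top G_\lambda^{-1}T_j)^2}{T_j^\top G^{-1}T_j}\gtrsim\frac1{h(j)}.$$
Now use $D\gtrsim\sum_jj^{-\alpha}T_jT_j^\top$. ∎

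Fix a constant $\Lambda\ge1$ with $\|G\|\le\Lambda/2$ on $\mathcal G$, and take $\eta_0\le1/(4\Lambda)$. Let $\Gamma$ be the positively oriented boundary of the triangle with vertices $\lambda$ and $-2\Lambda\pm\mathrm i(2\Lambda+\lambda)$. It has two slanted sides and one vertical side. Define
$$\nu(d\tau)=\frac{\psi(-\tau)}{2\pi\mathrm i\,\tau}\,d\tau .$$

**Lemma E.2 (Gradient descent as a ridge mixture).** Let $x,y\in[0,\Lambda]$ and $\tau\in\Gamma$.

**(i)** We have $|\tau|\gtrsim\lambda$ and $|x+\tau|\asymp x+|\tau|$. On the slanted sides, the latter holds for all $x\ge0$.

**(ii)** For each fixed $q\ge0$, $\int(R|\tau|)^q\,d|\nu|\lesssim1$. Moreover,
$$\int d\nu=1,\qquad \int\frac{d\nu}{x+\tau}=g(x),\qquad \int\frac{\tau\,d\nu}{x+\tau}=\psi(x).$$

**(iii)** We have $e^{-2Rx}\le\psi(x)\le e^{-Rx}$, $g(x)\asymp(x+\lambda)^{-1}$, and
$$\int\frac{d\nu}{(x+\tau)(y+\tau)}=\frac{g(x)-g(y)}{y-x}\gtrsim\frac1{(x+\lambda)(y+\lambda)},$$
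with the quotient read as $-g'(x)$ when $x=y$.

*Proof.* The contour is at distance $\lambda/\sqrt2$ from the origin. On the slanted sides, $|\arg\tau|\le3\pi/4$. On the vertical side, $|x+\tau|\ge\Lambda$. This gives (i).

On $\Gamma$, we have $\operatorname{Re}\tau\le2\lambda-|\tau|/\sqrt2$ and $\eta_0|\tau|\le1$. Therefore
$$|\psi(-\tau)|\le\exp\big(R\operatorname{Re}\tau+\eta_0R|\tau|^2/2\big)\le e^{2-R|\tau|/5}.$$
The part of $\Gamma$ in a centered disc of radius $t$ has length $O(t)$, so the moment bounds follow. The integral identities follow from the residue theorem.

For (iii), the inequalities $e^{-2z}\le1-z\le e^{-z}$ on $[0,1/2]$ give the bounds on $\psi$ and $g$. Also
$$\psi''(x)\ge\psi(x)\sum_{t\ne t'}\eta_t\eta_{t'}\ge(R^2-\eta_0R)\,e^{-2Rx}.$$
Hence $-g'(x)=\int_0^1u\,\psi''(ux)\,du\gtrsim(x+\lambda)^{-2}$. Averaging this inequality between $x$ and $y$ finishes the proof. ∎

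**Lemma E.3 (Dependence along a trajectory).** For $t=(i,p)$, define
$$v_t=G_\lambda^{-1/2}u_t,\qquad \Sigma_{st}=\mathbb E[x_sx_t^\top],\qquad \Phi_{st}=\mathbb E[v_sv_t^\top],$$
$$w_t=1+\omega\rho^p,\qquad \Phi=G_\lambda^{-1/2}S(\Sigma_\xi+\omega^{-1}\Sigma_0)S^\top G_\lambda^{-1/2}.$$
Then $w_t\le2\omega$, $\sum_tw_t\lesssim n$, $\|\Phi\|\lesssim1$ and $\operatorname{Tr}\Phi\lesssim k$. Each $\Phi_{st}$ is symmetric positive semidefinite, and
$$\sum_t\|\Phi_{st}\|\lesssim w_s,\qquad \operatorname{Tr}\Phi_{ss}\lesssim w_sk,\qquad \sum_{t\ne s}\operatorname{Tr}\Phi_{st}\lesssim w_sk^{1-r}.$$
The joint covariances of $(x_t)_t$ and $(v_t)_t$ are $\lesssim\bigoplus_t(\Sigma_\xi+\rho^p\Sigma_0)$ and $\lesssim\bigoplus_tw_t\Phi$, respectively.

*Proof.* The bounds on $w_t$ follow from $1\le\omega\le P$. Those on $\Phi$ follow from Lemma E.1(iii) and (2). The same lemma gives trace $O(k^{1-r})$ when $\Sigma_\xi+\omega^{-1}\Sigma_0$ is multiplied by $A$.

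Different trajectories are independent. For positions $p,q$ on one trajectory,
$$0\preceq\Sigma_{st}=A^{|p-q|}\Sigma_{p\wedge q}\lesssim A^{|p-q|}\Sigma_\xi+A^{p+q}\Sigma_0.\tag{20}$$
Summing over $q$ gives the bounds on $\Phi_{st}$. For the third bound, note that both terms contain a factor $A$ when $q\ne p$.

A symmetric matrix with nonnegative entries is dominated by the diagonal matrix of its row sums. Applying this to the time covariance of each latent coordinate proves the last claim. ∎

**Lemma E.4 (Empirical covariance).** Assume (1), and put
$$\Theta=G_\lambda^{-1/2}(\widehat G-G)G_\lambda^{-1/2},\qquad \Xi=\|G_\lambda^{1/2}(\widehat G+\lambda)^{-1}G_\lambda^{1/2}\|,\qquad \mathcal A=\{\|\widehat G\|\le\Lambda\}.$$
Then $\|\Theta\|\prec\sqrt\epsilon$, $\Xi\prec1$ and $\|\widehat G-G\|_F\prec n^{-1/2}$. Moreover, $\mathbb P(\mathcal A^c)\lesssim n^{-q}$ for each fixed $q$.

*Proof.* By Lemma E.3, the joint covariance of $(u_t)_t$ is dominated by a block diagonal matrix whose blocks have bounded trace. The Poincaré inequality gives $\mathbb E\|\widehat G-G\|_F^2\lesssim1/n$. Hypercontractivity and Markov's inequality give the last two claims.

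**Relative deviation.** We use Theorem 3.1 of Krahmer et al. (2014). Consider a set of matrices with Frobenius radius $d_F$, operator radius $d_{\rm op}$ and Talagrand functional $\gamma_2$ for the operator norm. Let $\mathsf g$ be a standard Gaussian vector. The theorem states that
$$\sup_X\big|\|X\mathsf g\|^2-\mathbb E\|X\mathsf g\|^2\big|\le\bar c\big(\gamma_2(\gamma_2+d_F)+d_Fd_{\rm op}\big)+t$$
except with probability at most
$$2\exp\Big(-c\min\Big\{\frac{t^2}{d_{\rm op}^2(\gamma_2+d_F)^2},\ \frac t{d_{\rm op}^2}\Big\}\Big).$$

Write $n^{-1/2}(f^\top v_s)_s=X_f\mathsf g$, with $X_f$ linear in $f\in\mathbb R^M$. Then $\|X_f\|_F\le\|f\|$, and Lemma E.3 gives $\|X_f\|^2\lesssim(\omega/n)f^\top\Phi f$. Let $f$ range over the unit sphere. The majorizing measure theorem bounds the Euclidean $\gamma_2$ functional of a set by its Gaussian width (Talagrand, 2014). Hence $\gamma_2^2\lesssim(\omega/n)\operatorname{Tr}\Phi\lesssim\epsilon$, and
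$$\mathbb P\big(\|\Theta\|>\bar c\sqrt\epsilon+t\big)\le2\exp\big(-c(n/\omega)\min\{t,t^2\}\big).$$
This proves $\|\Theta\|\prec\sqrt\epsilon$.

Since $\omega\le k^\delta\le(n/\omega)^\delta$, we have $n/\omega\ge n^{1/(1+\delta)}$. Thus $\mathbb P(\|\Theta\|>1/2)$ decays faster than every power of $n$.

**Inverse moments.** If $\|\Theta\|\le1/2$, then $\Xi\le2$. By Cauchy–Schwarz, it remains to show that $\|(\widehat G+\lambda)^{-1}\|\prec n^{1+\alpha}$. If $k<M$, this norm is at most $R\le k^\alpha\le n^\alpha$.

If $k=M$, then $n\ge M/\epsilon_0$. Let $U$ be the matrix with columns $u_{i,p}$ for $1\le p<P$. It has at least $n/2$ columns. The map from a path of one latent coordinate to its innovations has norm at most $2$. Hence
$$\operatorname{Cov}(\operatorname{vec}U)\succeq\tfrac14I\otimes S\Sigma_\xi S^\top\succeq cM^{-\alpha}I.$$
In law, $U$ is therefore the sum of a Gaussian matrix and an independent matrix of i.i.d. $\mathcal N(0,cM^{-\alpha})$ entries.

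Each diagonal entry of $(UU^\top)^{-1}$ is the inverse squared distance of one row from the span of the others. Condition on everything except the i.i.d. part of that row. The squared distance then stochastically dominates $cM^{-\alpha}$ times a chi-square variable with at least $n/4$ degrees of freedom. Each diagonal entry is thus $\prec M^\alpha/n$. Since $\widehat G\succeq UU^\top/n$, we conclude that $\operatorname{Tr}\widehat G^{-1}\prec M^{1+\alpha}\le n^{1+\alpha}$. ∎
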